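# The complexity of choosing a basis preconditioner for generalized least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block SOR and preconditioned conjugate gradient methods for generalized least squares problems with an $m\times n$ matrix $A$ start from a nonsingular submatrix $A_1$ formed by $n$ rows. In 1996, Yuan asked how a good $A_1$ can be obtained efficiently. We take the identity as weight matrix and measure $A_1$ by the number of conjugate gradient steps needed to halve the error, in exact arithmetic and for the worst right-hand side. We prove that it is NP-hard, under randomized reductions, to distinguish matrices for which some choice needs one step from matrices for which every choice needs more than $c\sqrt m$ steps. A known greedy selection always attains $O(\sqrt m)$ steps. Hence the best polynomial-time approximation factor has order exactly $\sqrt m$, unless NP ⊆ BPP. Matching bounds also hold with up to $cn$ additional rows and up to $cn$ bits of accuracy. For matrices with at most three nonzeros in each row and column, it is hard in the same sense to distinguish two steps from $cm^{1/4}$.

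*Keywords:* Generalized least squares problems; Preconditioned conjugate gradient method; SOR method; Subset selection; Hardness of approximation

*AMS classification:* 65F08; 65F10; 65F20; 68Q17

## 1. Introduction

The generalized least squares problem

$$\min_{x\in\mathbb R^n}(Ax-b)^TW^{-1}(Ax-b),\tag{1.1}$$

with $A\in\mathbb R^{m\times n}$ of rank $n$ and $W$ symmetric positive definite, can be solved without factorizing $W$. One selects $n$ rows forming a nonsingular matrix $A_1$, collects the other rows in $A_2$, and sets $P=A_2A_1^{-1}$. Yuan [20] applied the conjugate gradient (CG) method to the reduced system

$$(P\ \ {-I})\,W\,(P\ \ {-I})^Tr_2=b_2-Pb_1,\tag{1.2}$$

and analyzed a 2-cyclic SOR method built on the same splitting. The speed of both methods depends on the rows selected. Yuan left their efficient selection as an open problem, with emphasis on large sparse matrices.

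Practical selection rules were given by Björck and Yuan [7], Bru et al. [8], and Arioli and Duff [1]. Selections with guaranteed norm bounds are due to de Hoog and Mattheij [10] and Avron and Boutsidis [2]. These guarantees are the same for all matrices of a given size. They do not tell us whether an excellent $A_1$ can be found, even roughly, when one exists.

Çivril and Magdon-Ismail [9] and Ipsen and Saibaba [14] proved that several selection criteria are NP-hard to optimize. For the spectral condition number and the spectral norm of the pseudoinverse, their inapproximability factors are constants. Bansal and Xu [4] obtained very large factors for optimal design under partition constraints, which are absent here. None of these criteria bounds the number of CG steps from below, because CG can converge quickly on an ill-conditioned matrix with clustered eigenvalues.

Here we study the number of steps itself, in exact arithmetic and for the worst right-hand side. Let $W=I$ and assume NP ⊄ BPP. We prove the following, where $c>0$ is a constant.

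1. Even if some $A_1$ makes CG halve the error in one step, no polynomial-time algorithm can always find an $A_1$ that does so in $c\sqrt m$ steps. Greedy row deletion attains $O(\sqrt m)$ steps on every matrix. Its approximation factor is therefore optimal up to a constant.
2. If the preconditioner may use $n+r$ rows and the error is to be reduced by $2^{-\ell}$, where $r,\ell\le cn$, then the best efficiently attainable guarantee has order $m\ell/(\sqrt{m\ell}+r)$. The lower bound holds for a fixed ratio $m/n$, and again for matrices that contain an almost perfect $A_1$.
3. For matrices with at most three nonzeros per row and column, one cannot always attain $cm^{1/4}$ steps when two are possible.

The lower bounds carry over to (1.1), since $W=I$ is a special case. The main idea is that a small Gaussian perturbation amplifies a constant hardness gap to a gap of order $\sqrt m$. It hardly changes a well-conditioned submatrix. In a submatrix with sufficiently many small singular values, it spreads these over an interval reaching down to order $m^{-1/2}$, without the gaps or clusters that CG could exploit. The failure probability is small enough to treat all submatrices at once.

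Section 2 defines the iteration count and derives the upper bound from known results. Section 3 analyzes CG under Gaussian perturbations. The hardness theorems are proved in Section 4, and Section 5 contains consequences for SOR and open problems.

## 2. The conjugate gradient method and greedy deletion

### 2.1. The iteration count

Until Section 5 we take $W=I$. Let $S$ be a set of $n+r$ rows, where $r\ge0$. Let $A_1$ consist of these rows and $A_2$ of the others. Denote by $\Lambda(S)\subset[1,\infty)$ the spectrum of $(A_1^TA_1)^{-1}A^TA$. It does not change if $A$ is multiplied on the right by a nonsingular matrix. Put

$$E_t(\Lambda)=\min_{\deg p\le t,\ p(0)=1}\ \max_{\theta\in\Lambda}|p(\theta)|,\qquad \tau_\ell(S)=\min\{t:E_t(\Lambda(S))\le2^{-\ell}\}\tag{2.1}$$

for integers $\ell\ge1$. We set $\tau_\ell(S)=\infty$ if $A_1$ has rank less than $n$.

Greenbaum [13] showed that $E_t$ equals the worst-case relative error of CG after $t$ steps in the energy norm. Thus $\tau_\ell(S)$ is exactly the worst-case number of steps in which CG for the normal equations, preconditioned by $A_1^TA_1$, reduces $\|A(x-x^*)\|_2$ by the factor $2^{-\ell}$.

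For $r=0$, the set $\Lambda(S)$ is the spectrum of $I+P^TP$. The matrix $I+PP^T$ of (1.2) has the same spectrum, except possibly for the point 1. Our lower bounds do not use this point, and our upper bounds allow for it. Hence both apply also to (1.2) in its energy norm.

**Lemma 2.1.** *Let $\Lambda,\Lambda'\subset[1,\infty)$ be finite and nonempty.*

(a) *The minimum defining $E_t(\Lambda)$ is attained by a polynomial with all zeros in $[\min\Lambda,\max\Lambda]$.*

(b) *Let $n$ be sufficiently large, $t\le n$ and $\Lambda\subset[1,3n]$. If each point of $\Lambda$ is within $2^{-n^2/2}$ of a point of $\Lambda'$, then $E_t(\Lambda)\le E_t(\Lambda')+4^{-n}$.*

**Proof.** A zero $\zeta$ contributes the factor $\theta\,|1/\theta-1/\zeta|$ to $|p(\theta)|$. This factor does not increase on $\Lambda$ if $1/\zeta$ is replaced by the nearest point of $[1/\max\Lambda,1/\min\Lambda]$. This proves (a). The polynomial that (a) provides for $\Lambda'$ satisfies $|p'|\le n(4n)^n$ on $[0,4n]$, which gives (b). □

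### 2.2. Greedy deletion

The following is the method of [10, 2], applied to an orthonormal basis of the range of $A$. It runs in polynomial time in exact rational arithmetic.

**Algorithm 2.1.**

(1) Let $S$ contain all rows;

(2) While $|S|>n+r$, delete the row that leaves $A_1$ of rank $n$ and makes $\operatorname{tr}[(A_1^TA_1)^{-1}A^TA]$ smallest.

The next bound combines the estimates of [2] with the usual treatment of outlying eigenvalues [3, 18].

**Proposition 2.2.** *For $0\le r\le m-n$ and $1\le\ell\le m$, one can find deterministically, with polynomially many arithmetic operations, a set $S$ of $n+r$ rows such that*

$$\tau_\ell(S)\le C\,\frac{m\ell}{\sqrt{m\ell}+r},\tag{2.2}$$

*where $C$ is an absolute constant. For $r\le\sqrt{m\ell}$, Algorithm 2.1 gives such a set.*

**Proof.** Suppose $r\le\sqrt{m\ell}$, and put $k=\lceil\sqrt{m\ell}\,\rceil$ and $\Theta=(m/k)^2$. By [2, Theorem 3.1], the trace in Algorithm 2.1 is at most $n(m-n+1)/(k+1)$ when $n+k$ rows remain. At that stage at most $k$ eigenvalues exceed $\Theta$. By interlacing, at most $2k$ do so at the end. The last statement also holds if $n+k>m$, since then fewer than $k$ eigenvalues exceed 1.

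Multiply the Chebyshev residual polynomial for $[1,\Theta]$ by the factors $1-\theta/\theta_i$ belonging to the eigenvalues $\theta_i>\Theta$. These factors are at most 1 in modulus on $[1,\Theta]$. Hence $\tau_\ell\le2k+O(\ell\sqrt\Theta)$.

For $r>\sqrt{m\ell}$ we use the algorithm of [2, Theorem 3.5], which is based on [5]. It gives at most $n+r$ rows with

$$\max\Lambda(S)\le\left(\frac{\sqrt{n+r}+\sqrt m}{\sqrt{n+r}-\sqrt n}\right)^2\le(4m/r)^2 .$$

Adding rows preserves this inequality, and the Chebyshev bound gives (2.2). □

## 3. The conjugate gradient method under Gaussian perturbations

### 3.1. Residual polynomials

We first turn a local condition on a spectrum into a lower bound for $E_t$. Logarithmic potentials are a standard tool for CG; see [6]. The weight used below avoids a logarithmic loss.

**Lemma 3.1.** *Let $0<\rho\le1$ and $h>0$. Let $b$ be an integer multiple of $h$ with $2h\le b\le1/2$, and let $\Sigma\subset[h,b]$ be finite. Suppose that for each interval $J_j=[jh,(j+1)h]\subset[h,b]$ with $j$ an integer, and each real monic polynomial $f$ of degree $d$ with $0\le d\le t$, some $x\in\Sigma\cap J_j$ satisfies $|f(x)|\ge(\rho h)^d$. Then*

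$$E_t(\{1+x^{-2}:x\in\Sigma\})\ge\exp(-Cth/b),$$

*where $C$ depends only on $\rho$.*

**Proof.** By Lemma 2.1(a), an optimal $p$ has zeros $1+a^{-2}$ with $a\in[h,b]$. Summing over the zeros, we have

$$\log|p(1+x^{-2})|=\sum_a u_a(x),\qquad u_a(x)=\log|1-a^2/x^2|-\log(1+a^2).$$

Let $v(x)=1+\sqrt{h/x}$. The classical integral

$$\int_0^\infty\log|1-y|\,y^{-\beta-1}\,dy=\frac\pi\beta\cot\pi\beta\qquad(0<\beta<1),$$

used with $\beta=1/2$ and $\beta=1/4$, gives

$$\int_0^\infty\log|1-a^2/x^2|\,v(x)\,dx=2\pi\sqrt{ah}.$$

The part of this integral over $[0,h]$ is at most $Ch(1+\log(a/h))$. The part over $[b,\infty)$ is at most $-a^2/b$. Moreover, $\log(1+a^2)\int_h^bv\le2ba^2\le a^2/b$. Therefore

$$\int_h^bu_av\,dx\ge2\pi\sqrt{ah}-Ch(1+\log(a/h)).\tag{3.1}$$

Call $a$ *near* $J_j$ if its distance from $J_j$ is at most $h$. Each $a$ is near at most four intervals. Choose $x_j\in\Sigma\cap J_j$ by applying the hypothesis to the product of $x-a$ over the $d_j$ values $a$ near $J_j$. For these values, $|x-a|\le2h$ on $J_j$, and $(x+a)/x^2$ varies there by a factor of at most 8. Hence

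$$\sum_{a\text{ near }J_j}\bigl(u_a(x)-u_a(x_j)\bigr)\le d_j\log(16/\rho)\qquad(x\in J_j).$$

For every other $a$, the difference $u_a(x)-u_a(x_j)$ is at most the variation of $u_a$ on $J_j$. The function $u_a$ is monotone on each side of $a$. Its total variation on $\{x\ge h:|x-a|\ge h\}$ is thus at most $C(1+\log(a/h))$.

Put $v_j=\int_{J_j}v\le2h$. These estimates and (3.1) yield

$$\sum_jv_j\log|p(1+x_j^{-2})|\ge h\sum_a\left[2\pi\sqrt{a/h}-C\bigl(1+\log(a/h)\bigr)\right]\ge-C'th.$$

Since $\sum_jv_j\ge b/2$, the lemma follows. □

### 3.2. Small singular values

A *Gaussian matrix* with $n$ columns will always have independent $N(0,1/n)$ entries. If it has $k$ rows, then by Gaussian concentration

$$\mathbb P\left(\|G\|_2>1+\sqrt{k/n}+\sqrt{2L}\right)\le e^{-Ln}.\tag{3.2}$$

For a matrix $X$ with $n$ columns, define

$$\phi_s(X)=\frac1n\operatorname{tr}(X^TX+s^2I)^{-1}.$$

In this subsection we fix $s,\delta\in(0,1]$ and $L\ge1$. Constants depend only on these numbers, and $n$ is sufficiently large in terms of them. We consider

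$$X=X_0+\delta G\in\mathbb R^{(n+r)\times n},\qquad 0\le r\le n,\qquad \delta^2\phi_s(X_0)\ge5,\tag{3.3}$$

where $X_0$ is fixed and $G$ is Gaussian. No bound on $\|X_0\|_2$ is assumed. The eigenvalues $\lambda_k$ of

$$\mathcal X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$$

are the numbers $\pm\sigma_i(X)$ and $r$ zeros. Put

$$g(z)=\frac1{2n}\sum_k\frac1{\lambda_k-z},\qquad h_0=\frac{\sqrt n+r}{n}.$$

The first half of the next proof follows the method of random characteristics of von Soosten and Warzel [19]. We give the details because we need an exponentially small failure probability and a general initial matrix.

**Lemma 3.2.** *There are $c_1\in(0,1]$ and $C_1\ge1$ such that, with probability at least $1-e^{-Ln}$,*

$$\operatorname{Im}g(z)\ge c_1\quad\text{and}\quad|g(z)|\le C_1\qquad\text{whenever }|z|\le c_1,\ \operatorname{Im}z\ge C_1h_0.\tag{3.4}$$

**Proof.** Deleting $r$ rows does not decrease $\phi_s(X_0)$, and it changes $g(z)$ by at most $r/(2n\operatorname{Im}z)$. So it suffices to treat $r=0$.

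Let $X_t=X_0+B_t$ for $0\le t\le\delta^2$, where the entries of $B_t$ are independent Brownian motions of variance $t/n$. Define $\mathcal X_t$ and $g_t$ accordingly, so that $g=g_{\delta^2}$. Put $R=(\mathcal X_t-z)^{-1}$, and let $R^{\rm o}$ be $R$ with its two diagonal blocks replaced by zero. Both diagonal blocks have trace $ng_t(z)$. Itô's formula therefore gives

$$dg_t=g_t\,\partial_zg_t\,dt+\frac1{2n^2}\operatorname{tr}(R^2R^{\rm o})\,dt-\frac1{2n}\operatorname{tr}(R^2\,d\mathcal X_t).\tag{3.5}$$

The first term cancels along a solution of $\dot z_t=-g_t(z_t)$, $z_0=w$. Write $y=\operatorname{Im}z_t$. Then

$$\dot y=-\operatorname{Im}g_t,\qquad\|R\|_2\le1/y,\qquad\|R\|_F^2=2n\operatorname{Im}g_t/y.$$

Thus the second term of (3.5) has modulus at most $|\dot y|\,dt/(ny^2)$. The real and imaginary parts of the third term have quadratic variation at most $|\dot y|\,dt/(n^2y^3)$. As long as $y\ge\eta$, the integrals of these two bounds are at most $1/(n\eta)$ and $1/(2n^2\eta^2)$.

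Set $\xi=s^7/16$, $a=\sqrt{L+6}$ and $\eta=4a/(\xi\sqrt n)$. Fix $w$ with $\operatorname{Im}w>\eta$. By the exponential martingale inequality, with probability at least $1-4e^{-a^2n}$,

$$|g_t(z_t)-g_0(w)|\le\frac{3a}{\sqrt n\,\eta}=\frac{3\xi}4\qquad\text{as long as }\operatorname{Im}z_t\ge\eta.\tag{3.6}$$

Take an $e^{-2n}$-net of $\{|w|\le2\sqrt n,\ \operatorname{Im}w\ge2\eta\}$ with at most $e^{5n}$ points. With probability at least $1-e^{-Ln}$, (3.6) holds at all these points. We work on this event.

Let $\Omega=\{|z|\le1,\ \operatorname{Im}z\ge2\eta\}$. For $z\in\Omega$, solve the characteristic equation backwards from $z_{\delta^2}=z$. This gives a point $w=w(z)$ that depends continuously on $z$, with $\operatorname{Im}w\ge\operatorname{Im}z$ and $|w|\le2\sqrt n$. By symmetry of the spectrum, $w$ is imaginary when $z$ is.

Each $g_t$ is $n$-Lipschitz on $\{\operatorname{Im}z\ge\eta\}$. By Grönwall's inequality, the trajectory from the net point nearest to $w$ stays within $e^{-n}$ of the trajectory from $w$. In particular it stays above height $\eta$. So (3.6) holds for $w$, with $\xi$ on the right, up to time $\delta^2$. Writing $z'=w-\delta^2g_0(w)$, we obtain

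$$|g(z)-g_0(w)|\le\xi,\qquad|z'-z|\le\xi.\tag{3.7}$$

It remains to keep $w$ away from the real axis. Let $\mu$ be the eigenvalue distribution of $\mathcal X_0$. It is symmetric, and $\delta^2\int(x^2+s^2)^{-1}d\mu\ge5$. If $\operatorname{Im}w\ge s/2$, then

$$\delta^2\int\frac{d\mu(x)}{|x-w|^2}=1-\frac{\operatorname{Im}z'}{\operatorname{Im}w}\le2.$$

By the Cauchy–Schwarz inequality, (3.7) and $|x-w|^2\le2(x^2+|w|^2)$, this implies

$$|g_0(w)|\le\sqrt2/\delta,\qquad s<|w|\le3.\tag{3.8}$$

Suppose that $\operatorname{Im}w=s/2$. By (3.8), $z$ is not imaginary and $|\operatorname{Im}w^2|\ge s^2/2$. Take imaginary parts in the identity

$$z'/w=1-\delta^2\int(x^2-w^2)^{-1}d\mu.$$

Since $|x^2-w^2|\le9s^{-2}(x^2+s^2)$, Jensen's inequality gives

$$|z'|\ge s\,\delta^2\,\frac{s^2}2\int\frac{d\mu}{|x^2-w^2|^2}\ge\frac{\delta^2s^3}2\left(\frac{5s^2}{9\delta^2}\right)^2>2\xi .$$

Hence $|z|>\xi$.

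We have shown that $\operatorname{Im}w\ne s/2$ on the connected set $\{z\in\Omega:|z|\le\xi\text{ or }\operatorname{Re}z=0\}$. Since $\operatorname{Im}w(i)\ge1$, it follows that $\operatorname{Im}w>s/2$ on this set. For $z\in\Omega$ with $|z|\le\xi$ we get $\delta^2\operatorname{Im}g_0(w)\ge s/2-2\xi$. Then (3.7) and (3.8) give $\operatorname{Im}g(z)\ge s/4$ and $|g(z)|\le1+\sqrt2/\delta$. □

Lemma 3.2 excludes gaps. To exclude clusters as well, we use the repulsion between singular values.

**Lemma 3.3.** *There are $c_2,\rho\in(0,1/2]$ and $C_2\ge1$ such that the following holds with probability at least $1-e^{-Ln}$. Let $nh$ and $j$ be integers with $h\ge C_2h_0$ and $J=[jh,(j+1)h]\subset[h,c_2]$. Then every real monic polynomial $f$ of degree $d\le c_2nh$ satisfies $|f(\sigma)|\ge(\rho h)^d$ for some singular value $\sigma\in J$ of $X$.*

**Proof.** Apply Lemma 3.2 and (3.2) with $L+1$ in place of $L$. Let $\mathcal E$ be the resulting event that (3.4) holds and $\|G\|_2\le C$. Take $c_2=c_1^2/(40C_1)$ and $C_2$ large. Fix $J$, with midpoint $x_0$, and let $\nu$ be the number of singular values in $J$.

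We first estimate $\nu$ on $\mathcal E$. The bound on $g(x_0+ih)$ gives $\nu\le4C_1nh$. Put $\eta=c_1h/(10C_1)$. The eigenvalues outside $J$ contribute at most

$$5(\eta/h)\operatorname{Im}g(x_0+ih)\le c_1/2$$

to $\operatorname{Im}g(x_0+i\eta)$. Each eigenvalue in $J$ contributes at most $1/(2n\eta)$. Therefore

$$4c_2nh\le\nu\le4C_1nh.\tag{3.9}$$

In particular $\nu\ge\sqrt n$ if $C_2$ is large.

Write $X=\sum_i\sigma_iu_iv_i^T$, with the labels and the signs of the pairs $(u_i,v_i)$ chosen at random. Put $\beta_i=u_i^TX_0v_i$. By the Jacobian of the singular value decomposition [11], the density of $(\sigma_i)$ given the singular vectors is proportional to

$$\prod_{i<k}|\sigma_i^2-\sigma_k^2|\ \prod_i\sigma_i^r\,e^{-\psi_i(\sigma_i)},\qquad\psi_i(x)=\frac n{2\delta^2}(x^2-2\beta_ix).$$

Condition also on the labels of the singular values in $J$ and on the values of all the others. Denote those in $J$ by $x_1,\dots,x_\nu$. Their density with respect to the uniform probability measure on $J^\nu$ is $Z^{-1}\Delta e^\Psi$, where

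$$\Delta=\prod_{i<k}\frac{|x_i-x_k|}h,\qquad\Psi=\sum_{i<k}\log(x_i+x_k)+\sum_i\bigl(\log|q(x_i)|-\psi_i(x_i)\bigr)$$

and $q(x)=x^r\prod_{\sigma_k\notin J}(x^2-\sigma_k^2)$.

We claim that on $\mathcal E$

$$|\beta_i|\le C\quad(1\le i\le\nu),\qquad\max_J\log|q|-\operatorname{avg}_J\log|q|\le Cnh.\tag{3.10}$$

The first bound follows from $\beta_i=x_i-\delta u_i^TGv_i$. For the second, note that $|q(x)|\le|q(x+ih)|$. For $x\in J$ we have

$$|(q'/q)(x+ih)|\le2n|g(x+ih)|+2\nu/h\le Cn,$$

so $\log|q(x+ih)|$ varies by at most $Cnh$ on $J$. Finally, for every real $\lambda$,

$$\operatorname{avg}_{x\in J}\log\frac{|x+ih-\lambda|}{|x-\lambda|}\le\frac{Ch^2}{(\lambda-x_0)^2+h^2}.$$

The sum of the right side over the zeros of $q$ is at most $Cnh\operatorname{Im}g(x_0+ih)\le C'nh$. This proves (3.10).

Conditions (3.9) and (3.10) involve only the data on which we have conditioned. Whenever they hold, we have $\max\Psi-\operatorname{avg}\Psi\le C\nu^2$ on $J^\nu$. Indeed, $x_i+x_k$ varies by a factor of at most 2, $|\psi_i'|\le Cn$ on $J$, and $nh\le C\nu$. Also $\operatorname{avg}\log\Delta=-\frac32\binom\nu2$. Jensen's inequality now gives $Z\ge\exp(\max\Psi-C\nu^2)$.

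Consequently, for $C_3$ large, the conditional probability of $\Delta<e^{-C_3\nu^2}$ is at most $e^{(C-C_3)\nu^2}\le e^{-(L+1)n}$. There are at most $n^2$ intervals $J$. So with probability at least $1-e^{-Ln}$, all of them satisfy (3.9) and $\Delta\ge e^{-C_3\nu^2}$.

The case $d=0$ is now clear. Let $1\le d\le c_2nh\le\nu/4$. Put $y_i=x_i/h-j\in[0,1]$ and $M=h^{-d}\max_i|f(x_i)|$. We may assume $M\le1$. The number $\Delta$ is the modulus of the Vandermonde determinant $\det(y_i^k)$, $0\le k<\nu$. This determinant is unchanged if $y^k$ is replaced by the monic polynomial

$$y^{\,k\bmod d}\,\bigl(h^{-d}f(h(y+j))\bigr)^{\lfloor k/d\rfloor}.$$

Since $\sum_{k<\nu}\lfloor k/d\rfloor\ge\nu^2/(4d)$, we obtain $e^{-C_3\nu^2}\le\nu!\,M^{\nu^2/(4d)}$. Hence $M\ge\rho^d$ with $\rho=e^{-4(C_3+1)}$. □

**Theorem 3.4.** *There is $c>0$, depending only on $s,\delta,L$, with the following property. Let $X$ satisfy* (3.3) *with $r\le cn$ and $n$ sufficiently large, and put $\Lambda=\{1+\sigma_i(X)^{-2}\}$. With probability at least $1-e^{-Ln}$,*

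$$E_t(\Lambda\cap[5,2n])\ge2^{-\ell/2}\qquad\text{for all }1\le\ell\le cn,\quad t\le\frac{cn\ell}{\sqrt{n\ell}+r}.\tag{3.11}$$

**Proof.** Take $h=\lceil C_2(\sqrt{n\ell}+r)\rceil/n$, and let $b$ be the largest multiple of $h$ not exceeding $c_2$. For small $c$ we have $b\ge\max(2h,c_2/2)$ and $t\le c_2nh$. On the event of Lemma 3.3, Lemma 3.1 applies to the singular values in $[h,b]$. The corresponding points of $\Lambda$ lie in $[5,2n]$. Since $th\le2cC_2\ell$, we obtain (3.11) when $c$ is small enough. □

## 4. Hardness of choosing the preconditioner

We say that two cases are *NP-hard to distinguish under randomized reductions* if a randomized polynomial-time map sends the yes-instances of an NP-complete problem to the first case and the no-instances to the second, each with probability at least $0.9$.

### 4.1. Exact covers

A *packing* is a subfamily of pairwise disjoint sets, and an *exact cover* is a packing that covers all elements. Petrank's theorem on bounded three-dimensional matching [17] gives constants $B\ge2$ and $\gamma_0>0$ for which the following problem is NP-hard. Given a family of triples with each element in at most $B$ of them, distinguish whether there is an exact cover or every packing misses at least a fraction $\gamma_0$ of the elements. We need a regular version, in which sets may be repeated.

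**Lemma 4.1.** *There are an integer $D\ge4$ and $\gamma\in(0,1)$ with the following property. For families of sets of size 2 or 3 on $N$ elements, with each element in exactly $D$ sets, it is NP-hard to distinguish whether*

(Y) *there is an exact cover, or*

(N) *every packing misses at least $\gamma N$ elements.*

**Proof.** Put $D=2B$ and repeat every triple twice. For an element $x$ that was in $d$ triples, perform the following step $B-d$ times. Add two new elements $y,z$, the sets $\{x,y\}$ and $\{x,z\}$, and $D-1$ copies of $\{y,z\}$.

Exact covers extend to the new family. A packing that uses $\{x,y\}$ misses $z$, and one that uses $\{x,z\}$ misses $y$. So a packing misses at least as many elements as there are old elements not covered by its triples. We may take $\gamma=\gamma_0/(2B+1)$. □

By taking disjoint copies we may assume that $N$ exceeds any given constant.

Fix an integer $K$, put $n=KN$, and assign $K$ coordinates of $\mathbb R^n$ to each element. For a set $F$ of the family, let $Z_F\in\mathbb R^{K|F|\times n}$ be the restriction to the coordinates of its elements. Let $Q_F\in SO(K|F|)$ be independent and Haar distributed. Define $A^0$ by stacking the blocks

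$$D^{-1/2}Q_FZ_F.\tag{4.1}$$

This matrix has $m=Dn$ rows and orthonormal columns. In case (Y), the blocks of an exact cover form $D^{-1/2}$ times an orthogonal matrix. The next lemma treats case (N).

**Lemma 4.2.** *For every $M\ge1$ there are $s\in(0,1/2]$ and $K$, independent of the family, such that in case* (N) *each fixed set $S$ with $n\le|S|\le(1+s^2)n$ satisfies*

$$\mathbb P\bigl(\phi_s(A^0_1)<M\bigr)\le e^{-Dn}.$$

**Proof.** Let $X$ consist of $n$ fixed rows of $\sqrt D\,A_1^0$. Adding a row decreases $\phi_s$ by at most $1/(ns^2)$, so $\phi_s(A_1^0)\ge\phi_s(X)-1$. Put $\bar\phi=\mathbb E\phi_s(X)$ and $\beta=\gamma/(18D)$, and assume $K\ge1/(\beta s^2)$. We first show that $\bar\phi\ge M+2$ when $s$ is small.

Let $k_F$ be the number of rows of $X$ from block $F$. Call $F$ *light* if $k_F\le\beta K$, *heavy* if $k_F\ge K|F|-\beta K$, and *mixed* otherwise. There are at most $DN$ sets.

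*Case 1: fewer than $\beta N$ sets are mixed.* The light and mixed sets supply at most $2D\beta n$ rows. Let the heavy sets have total size $N_2$ and a union of size $N_1$. Counting their rows gives $N_2\le(1+D\beta)N$.

List the heavy sets and discard each one that meets an earlier one. At most $N_2-N_1$ sets are discarded. The remaining sets form a packing, so

$$N_2-3(N_2-N_1)\le(1-\gamma)N.$$

Hence $N_1\le(1-\gamma/3+D\beta)N$, and

$$\operatorname{rank}X\le KN_1+2D\beta n\le(1-\gamma/6)n.$$

It follows that $\bar\phi\ge\gamma/(6s^2)$.

*Case 2: at least $\beta N$ sets are mixed.* Put $R=(X^TX+s^2I)^{-1}$ and $t_F=\mathbb E\operatorname{tr}(Z_FRZ_F^T)$. Then $\sum_Ft_F=Dn\bar\phi$. So at least $\beta N/2$ mixed sets satisfy $t_F\le2DK\bar\phi/\beta$.

Let $y^T$ be a row of $X$ from such a set, and put $R_-=(X^TX-yy^T+s^2I)^{-1}$. Given the other rows of $X$, the vector $y$ is uniform on the unit sphere of a subspace of the range of $Z_F^T$ of dimension at least $\beta K$. The matrix $R_--R$ is positive semidefinite, of rank one and of norm at most $s^{-2}$. Therefore

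$$\mathbb E\,y^TR_-y\le\frac{t_F+s^{-2}}{\beta K}\le1+\frac{2D\bar\phi}{\beta^2}.$$

The diagonal entry of $(XX^T+s^2I)^{-1}$ belonging to $y$ equals $s^{-2}(1+y^TR_-y)^{-1}$. There are at least $\beta^2n/2$ such rows. Since $X$ is square, this inverse has trace $n\phi_s(X)$. Jensen's inequality gives

$$\bar\phi\left(1+\frac{D\bar\phi}{\beta^2}\right)\ge\frac{\beta^2}{4s^2}.$$

In both cases $\bar\phi\ge M+2$ for a small $s$ that does not depend on $K$.

Finally, the gradient of $\phi_s$ is $-2XR^2/n$, and its Frobenius norm is at most $s^{-3}n^{-1/2}$. We use concentration on products of groups $SO(d_i)$ [16, Theorem 5.17]. A function that is $\lambda$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics falls below its mean by 1 or more with probability at most $\exp(-(\min_i d_i-2)/(24\lambda^2))$. Thus

$$\mathbb P\bigl(\phi_s(X)<M+1\bigr)\le\exp\bigl(-(2K-2)s^6n/24\bigr),$$

which is at most $e^{-Dn}$ for $K$ large. □

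### 4.2. Dense problems

We can now prove the main result.

**Theorem 4.3.** *Let $D$ be as in Lemma 4.1. For every $\varepsilon\in(0,1/2]$ there is $c>0$ such that, for rational $m\times n$ matrices with $m=Dn$ and singular values in $[1/2,2]$, the following cases are NP-hard to distinguish under randomized reductions:*

(a) *Some set $S$ of $n$ rows has $\Lambda(S)\subset[(1-\varepsilon)D,(1+\varepsilon)D]$. In particular, one CG step reduces the error by the factor $\varepsilon$, and $\tau_1(S)=1$.*

(b) *For all $0\le r\le cn$ and $1\le\ell\le cn$, every set $S$ of $n+r$ rows has*

$$\tau_\ell(S)>\frac{cn\ell}{\sqrt{n\ell}+r}.\tag{4.2}$$

*In particular, every set of $n$ rows has $\tau_1(S)>c\sqrt n$.*

**Proof.** Let $\delta=\varepsilon/(100D)$. Take $s$ and $K$ from Lemma 4.2 with $M=20/\delta^2$, and put

$$A=A^0+\delta G,$$

where $G$ is Gaussian and independent of $A^0$. By (3.2), a Gaussian matrix with at most $m$ rows has norm at most $3\sqrt D$, except with probability $e^{-Dn}$.

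When $\|G\|_2\le3\sqrt D$, the singular values of $A$ are within $3\sqrt D\delta$ of 1. In case (Y), let $S$ consist of the blocks of an exact cover. The singular values of $\sqrt DA_1$ are then within $3D\delta$ of 1. This gives (a), even with $\varepsilon/2$ in place of $\varepsilon$.

Consider case (N), and fix a set $S$ of $n+r$ rows with $r\le cn$. Here $c$ is a constant that we decrease as needed. Condition on $A^0$ and $A_2$. Except with probability $2e^{-Dn}$,

$$\phi_s(A_1^0)\ge20/\delta^2,\qquad\|A_2-A_2^0\|_2\le1/10.$$

The matrix $H=(A_2^TA_2)^{1/2}$ is almost surely invertible, and $\|H\|_2\le1.1$. Moreover,

$$\Lambda(S)=\{1+\sigma_i(X)^{-2}\},\qquad X=A_1H^{-1}.$$

To bring $X$ into the form (3.3), we split the perturbation in two. Put $\Gamma=(I-H^2/4)^{1/2}$, so that $I/2\preceq\Gamma\preceq I$. The rows of $G$ in $S$ have the same conditional law as $\frac12G'H+G''\Gamma$, where $G'$ and $G''$ are independent Gaussian matrices. So we may write

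$$X=YH^{-1}+\frac\delta2G',\qquad Y=A_1^0+\delta G''\Gamma.\tag{4.3}$$

We first show that $Y$ has many small singular values. We have $Y\Gamma^{-1}=A_1^0\Gamma^{-1}+\delta G''$ and

$$\phi_{2s}(A_1^0\Gamma^{-1})\ge\phi_s(A_1^0)/4\ge5/\delta^2.$$

Thus Lemma 3.2 applies to $Y\Gamma^{-1}$, with $L=D$. With its constant $c_1$, fix $\eta\in(0,c_1]$ such that $c_1/(4\eta)-1\ge20/\delta^2$. For $c$ small and $n$ large, (3.4) is available at $z=i\eta$, where

$$\operatorname{Im}g(i\eta)=\eta\,\phi_\eta(Y\Gamma^{-1})+\frac r{2n\eta}.$$

Hence, except with probability $2e^{-Dn}$,

$$\phi_\eta(Y)\ge\phi_\eta(Y\Gamma^{-1})\ge\frac{c_1}{2\eta},\qquad\|Y-A_1^0\|_2\le\frac1{10}.$$

Up to the order of its rows, the matrix formed by $Y$ and $A_2$ is within $1/5$ of $A^0$. Therefore $Y^TY+H^2\succeq I/2$, and

$$\begin{aligned}
\phi_{\eta/2}(YH^{-1})&=\tfrac1n\operatorname{tr}\bigl[H^2(Y^TY+\tfrac14\eta^2H^2)^{-1}\bigr]\\
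&\ge\tfrac1n\operatorname{tr}\bigl[H^2(Y^TY+\eta^2I)^{-1}\bigr]\\
&\ge\tfrac1n\operatorname{tr}\bigl[(\tfrac12I-Y^TY)(Y^TY+\eta^2I)^{-1}\bigr]\\
&\ge\tfrac12\phi_\eta(Y)-1\ \ge\ 20/\delta^2 .
\end{aligned}$$

Now condition on $G''$ as well. Theorem 3.4 applies to (4.3), with $\eta/2$, $\delta/2$ and $D$ in place of $s$, $\delta$ and $L$. Altogether, $\Lambda(S)$ satisfies (3.11) except with probability $5e^{-Dn}$. There are at most $2^{Dn}$ sets $S$. So with probability at least $1-5(2/e)^{Dn}$, (3.11) holds for all of them.

It remains to make $A$ rational. Haar matrices are obtained by orthogonalizing Gaussian ones. Thus a rational matrix within $2^{-n^2}$ of $A$ can be sampled in polynomial time, with failure probability tending to zero. The numbers $1/\theta$, for $\theta\in\Lambda(S)$, are the minimax values of $\|A_1x\|_2^2/\|Ax\|_2^2$. Rounding therefore changes them by $O(2^{-n^2})$, and points $\theta\le2n$ move by $O(n^22^{-n^2})$. This preserves (a). By Lemma 2.1(b), in case (N) the rounded matrix has

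$$E_t(\Lambda(S))\ge2^{-\ell/2}-4^{-n}>2^{-\ell}$$

in the range of (3.11), whenever $A_1$ has rank $n$. This proves (b). □

**Corollary 4.4.** *Assume NP ⊄ BPP. Let $\varepsilon$ and $c$ be as in Theorem 4.3, and let $0\le r\le cn$ and $1\le\ell\le cn$ be polynomial-time computable integer functions of $n$. Then no randomized polynomial-time algorithm finds, with probability at least $2/3$ for every sufficiently large matrix satisfying* (a)*, a set of $n+r$ rows that violates* (4.2).

*In particular, the best polynomial-time approximation factor for $\min_{|S|=n}\tau_1(S)$, as a function of $m$, has order $\sqrt m$. Algorithm 2.1 attains this order.*

**Proof.** Run such an algorithm on the matrix constructed above. Let $t$ be the integer part of the right side of (4.2). Reject unless the output has $n+r$ rows and rank $n$. Approximate the points of $\Lambda(S)$ to within $2^{-n^2}$ by rationals not less than 1, and let $\Lambda'$ consist of the approximations in $[1,3n]$. Compute $E_t(\Lambda')$ by linear programming, with $E_t(\emptyset)=0$.

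By Lemma 2.1(b), this value is at most $2^{-\ell}+4^{-n}$ if $S$ violates (4.2). It is at least $2^{-\ell/2}-4^{-n}$ if the unrounded matrix satisfies (3.11). So the test distinguishes (Y) from (N) with bounded error.

For the last assertion take $r=0$ and $\ell=1$. The optimum is 1 in case (a), and it is at least 1 for every matrix. Proposition 2.2 supplies the upper bound. □

Since $m=Dn$, the bounds (2.2) and (4.2) agree up to a constant factor.

### 4.3. Sparse problems

Allowing additional rows in Theorem 4.3 makes it possible to pass to sparse matrices.

**Theorem 4.5.** *There is $c>0$ such that, for rational matrices $\tilde A\in\mathbb R^{\tilde m\times\tilde n}$ of rank $\tilde n$ with at most three nonzeros in each row and column, the following cases are NP-hard to distinguish under randomized reductions:*

(a) *Some set of $\tilde n$ rows has $\tau_1\le2$ and $\max\Lambda\le2D$.*

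(b) *Every set of $\tilde n$ rows has $\tau_1>c\tilde m^{1/4}$.*

*Unless NP ⊆ BPP, no randomized polynomial-time algorithm finds $\tilde n$ rows with $\tau_1\le c\tilde m^{1/4}$, with probability at least $2/3$, for every sufficiently large such matrix satisfying* (a).

**Proof.** Let $A=(a_{ij})$ be the rational matrix of Theorem 4.3 with $\varepsilon=1/(8D)$. Introduce unknowns $\xi_{ij}$ and $y_{ij}$ for $1\le i\le m$, $1\le j\le n$, and set $y_{i0}=0$. Consider the *outputs* $y_{in}$ and the *links*

$$\xi_{ij}-\xi_{i-1,j}\quad(i\ge2),\qquad y_{ij}-y_{i,j-1}-a_{ij}\xi_{ij}.$$

The vector $x=(\xi_{1j})$ and the vector $e$ of link values form a coordinate system. In these coordinates the outputs are $Ax+Ue$, with a rational matrix $U$.

By Cramer's rule we can compute an integer $M\ge1$, of polynomial length, that bounds the norm of $(A\ \ U)$ and the norms of the inverses of all its nonsingular square submatrices. Put $\mu=2^{n^2}M^2$. The rows of $\tilde A$ are the outputs and the links, the $k$th link being multiplied by $\mu^k$. This matrix has the required sparsity, and $\tilde m\le3Dn^2$. A change of variables turns it into

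$$\hat A=\begin{pmatrix}A&U\operatorname{diag}(\mu^{-k})\\0&I\end{pmatrix},\qquad\|\hat A-A\oplus I\|_2\le2^{-n^2}.\tag{4.4}$$

In case (Y), select all the links and the $n$ good outputs. By (4.4), the spectrum lies within $O(2^{-n^2})$ of $\{1\}\cup[(1-\varepsilon)D,(1+\varepsilon)D]$. The polynomial $(1-\theta)(1-\theta/D)$ proves (a).

Now consider any nonsingular selection $\hat A_1$. It omits some number $r$ of links and contains a set $S$ of $n+r$ outputs. We show first that $\tau_1\ge r$. After permutations,

$$\hat A_1=\begin{pmatrix}I&V\\0&I\end{pmatrix}(F\oplus I)\,\Xi .$$

Here $\|V\|_2\le1$, and $F$ is a nonsingular square submatrix of $(A\ \ U)$. The matrix $\Xi$ is diagonal, with entries $\mu^{-k}$ for the omitted links and 1 otherwise.

It follows that the $r$ largest eigenvalues $\theta_1<\dots<\theta_r$ of the preconditioned matrix are within a factor $(4M)^2$ of the corresponding numbers $\mu^{2k}$. Their consecutive ratios are at least 10. The $j$th Lagrange polynomial for these nodes therefore has modulus at most

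$$9^{1-j}\prod_{i\ge1}(1-10^{-i})^{-1}\le\tfrac98\,9^{1-j}$$

at zero. These bounds sum to less than 2. So no polynomial of degree less than $r$ with $p(0)=1$ is bounded by $1/2$ at the nodes. Thus $\tau_1\ge r$, which suffices when $r>\sqrt n$.

Suppose that $r\le\sqrt n$ and that we are in case (N). Let $\Lambda(S)$ refer to the unrounded dense matrix. By (4.4) and the minimax principle, each point of $\Lambda(S)\cap[5,2n]$ is within $O(n^22^{-n^2})$ of an eigenvalue for $\hat A_1$. Then (3.11) with $\ell=1$ and Lemma 2.1(b) give $\tau_1>c'\sqrt n$. This proves (b).

For the last assertion, reject an output with $r>\sqrt n$. Otherwise apply the test in the proof of Corollary 4.4. □

## 5. Remarks and conclusions

*The SOR method.* For $W=I$, the optimally relaxed 2-cyclic SOR method has spectral radius

$$\left(\frac{\alpha}{1+\sqrt{1+\alpha^2}}\right)^2,\qquad\alpha=\|A_2A_1^{-1}\|_2;$$

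see [15, 20]. The Chebyshev bound gives $\tau_1=O(\sqrt{1+\alpha^2})$. By Theorem 4.3, it is therefore NP-hard under randomized reductions to distinguish $\min\alpha\le\sqrt{2D}$ from $\min\alpha\ge c\sqrt m$. In the first case some splitting has an SOR spectral radius bounded away from 1. In the second, every splitting has spectral radius at least $1-Cm^{-1/2}$. Theorem 4.5 gives the same statements for sparse matrices, with $m^{1/4}$ in place of $m^{1/2}$.

*General weights.* The ordered eigenvalues of the matrix in (1.2) lie between $\lambda_{\min}(W)$ and $\lambda_{\max}(W)$ times those of $I+PP^T$. The proof of Proposition 2.2 then bounds the number of CG steps by $2k+O(\ell\sqrt{\kappa(W)}\,m/k)$ for every $1\le k\le m$. Since CG also terminates within $m$ steps, Algorithm 2.1 with $r=0$ gives $O(\kappa(W)^{1/4}\sqrt{m\ell})$ steps. The selection makes no use of $W$.

*Scope.* The results concern the choice of a row submatrix as preconditioner, not the complexity of solving (1.1) by other means. The dense hard matrices are well conditioned, but this is only a normalization, since $\Lambda(S)$ depends only on the range of $A$. The right-hand side that realizes $\tau_\ell(S)$ may depend on $S$.

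*Open problems.* For sparse matrices the best approximation factor lies between the orders $m^{1/4}$ and $m^{1/2}$, unless NP ⊆ BPP. Our sparse matrices have entries of polynomial length but of widely different sizes, and the case of entries of comparable size remains open. For $\alpha$, the conjecture of Goreinov et al. [12] states that some $A_1$ always has $1+\alpha^2\le m$. This would make the gap obtained above the largest possible, but the known algorithms do not guarantee $\alpha=O(\sqrt m)$. Finally, it would be of interest to make the reduction deterministic.
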